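\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\smallskip\noindent\emph{Proof\/}: }
  {\hfill$\blacksquare$\par\smallskip}

\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\w{{\mathbf w}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}

\begin{document}

\title{Short Proofs of Two Theorems on Periodic-Finite-Type Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manada and Kashyap gave a sufficient condition for a
periodic-finite-type shift (PFT) to be irreducible. They also
constructed binary PFT's $\cX_k$ of period 2 in which the period of
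every periodic sequence is divisible by $2^{\lceil\log_2 k\rceil}$.
We give short, self-contained proofs of both theorems, under their
original hypotheses. The first proof connects every state of a
presentation to one cycle. The second adds up an odd number of shifts
of a periodic sequence.
\end{abstract}

\section{Introduction}

In a shift of finite type (SFT), finitely many words are excluded from
all positions of a sequence \cite{LM}. Some constraints used in data
storage exclude words only from periodically spaced positions. These
led Moision and Siegel \cite{MS} to define periodic-finite-type shifts
(PFT's), and to construct a graph presenting each of them.

The role of the period in this definition was examined by Manada and
Kashyap \cite{MK}, who prove two main theorems. Theorem~III.1 of
\cite{MK} starts from an irreducible SFT, described by all its missing
words of some fixed length, and forbids those words only at multiples
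of $T$. It says that the Moision--Siegel graph of the resulting PFT is
irreducible, provided that the SFT contains a sequence of period
$p\equiv1\pmod T$. Theorem~IV.5 of \cite{MK} concerns a family of PFT's
$\cX_k$ with $T=2$, and says that the periods of their periodic
sequences are multiples of $2^{\lceil\log_2k\rceil}$. We reprove both
theorems in full, using no result of \cite{MK}. We do not treat the two
further theorems that are announced there without complete proofs.

For the first theorem, the proof in \cite{MK} introduces a subgraph,
shows that it presents the SFT, shows that it is irreducible, and then
attaches the remaining states. We keep the central observation of that
proof, namely that the periodic sequence links all the copies of one
word. The subgraph and the two claims about it turn out to be
unnecessary.

For the second theorem, the proof in \cite{MK} lists the forbidden
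words of $\cX_{2^j+1}$, excludes odd multiples of $2^j$ as periods
(treating $j=0$ separately), and ends with an induction through the
family. We replace all of this by one averaging step, which is the same
for every $k$. Its ingredients are classical. Summing over a group
whose order is invertible is the device behind Maschke's theorem. The
identity $(1+\sigma)^{2^j}=1+\sigma^{2^j}$ over $\F_2$ is also used in
\cite{MK}; together with the folding of a sequence onto a shorter
period, it underlies the Games--Chan algorithm \cite{GC}.

Manada and Kashyap continued their study in \cite{MK2}, showing among
other things that the descriptive period of an irreducible PFT divides
its graphical period. The full text of \cite{MK2} was not available to
us, so our comparisons are with the proofs in \cite{MK}, which are the
simplest earlier proofs that we know.

Section~\ref{background} fixes the notation. The irreducibility theorem
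is proved in Section~\ref{irred}, and the theorem on $\cX_k$ in
Section~\ref{periods}.

\section{Background on SFT's and PFT's\label{background}}

Let $\Sigma$ be a finite alphabet, and let $\sigma$ be the shift map on
$\Sigma^\Z$, so that $(\sigma\x)_i=x_{i+1}$. Any integer $p\geq1$ with
$\sigma^p\x=\x$ is called a \emph{period} of $\x$; it need not be the
least one. For a shift $\cX$, we write $\cB(\cX)$ for the set of words
occurring in its sequences, and $\cB_\ell(\cX)$ for the set of those of
length $\ell$. The shift is \emph{irreducible} if, for all
$u,v\in\cB(\cX)$, some word of the form $uwv$ lies in $\cB(\cX)$. A
directed graph is \emph{irreducible} if it is strongly connected. A
labeled graph \emph{presents} the shift formed by the labels of its
bi-infinite paths, and this shift is irreducible when the graph is.

Fix $\ell\geq1$ and $\cF'\subseteq\Sigma^\ell$, and put
$\x[i]=x_ix_{i+1}\ldots x_{i+\ell-1}$. The SFT $\cY_{\cF'}$ consists of
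the sequences $\x$ with $\x[i]\notin\cF'$ for all $i$. Given $T\geq1$
and the list $\cF=(\cF',\emptyset,\ldots,\emptyset)$ of $T$ sets, the
PFT $\cX=\cX_{\{\cF,T\}}$ consists of all shifts of the sequences $\x$
with $\x[i]\notin\cF'$ for all $i\in T\Z$. Only lists of this form will
be needed. A PFT that is not an SFT is called \emph{proper}.

The \emph{MS presentation} $\cG_\cX$ of $\cX$, due to Moision and
Siegel \cite{MS} and described here as in \cite{MK}, is built in three
steps.
\begin{enumerate}
\item Take as states the pairs $(u,r)\in\Sigma^\ell\times\Z/T\Z$,
except for those with $u\in\cF'$ and $r=0$. We call $r$ the
\emph{phase} of the state.
\item Join $(u,r)$ to $(v,r+1)$ by an edge labeled $v_\ell$ whenever
$u_2\ldots u_\ell=v_1\ldots v_{\ell-1}$.
\item As long as some state has no incoming edge or has no outgoing
edge, delete it.
\end{enumerate}

\begin{remark}
From every state of $\cG_\cX$ one can walk indefinitely, both forward
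and backward. Moreover, Step~3 leaves every bi-infinite path intact,
since the first of its states to be deleted would still have had edges
of both kinds.
\label{prune}
\end{remark}

\section{Irreducibility of a PFT\label{irred}}

The following is Theorem~III.1 of \cite{MK}. The condition on
$\cB_\ell(\cY)$ is a standing assumption there.

\begin{theorem}[Manada and Kashyap]
Let $\cY=\cY_{\cF'}$ be an irreducible SFT, where
$\cF'=\Sigma^\ell\setminus\cB_\ell(\cY)$, and let
$\cX=\cX_{\{\cF,T\}}$ with $\cF=(\cF',\emptyset,\ldots,\emptyset)$.
If some $\y\in\cY$ has a period $p\equiv1\pmod T$, then the graph
$\cG_\cX$ is irreducible, and hence so is $\cX$.
\label{irred.thm}
\end{theorem}

\begin{pf}
By Remark~\ref{prune}, each $\w\in\cY$ traces a bi-infinite path in
$\cG_\cX$, whose state at time $i$ is $(\w[i],\,i\bmod T)$. The path of
$\y$ repeats after $pT$ steps, so it runs around a closed path $C$. At
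time $np$ it is at $(z,\,n\bmod T)$, where $z=\y[0]$. Thus $C$ contains
$(z,r)$ for every phase $r$. It suffices to show that every state can
reach $C$ and can be reached from $C$.

From any given state, walk forward to a state $(u,0)$ of phase 0. Then
$u\notin\cF'$, so $u\in\cB(\cY)$. As $\cY$ is irreducible, some
$\w\in\cY$ has $u$ at index 0 and $z$ at a later index. The path of
$\w$ leads from $(u,0)$ to $C$. Likewise, walk backward from the given
state to a state $(v,0)$. Some sequence in $\cY$ has $v$ at index 0 and
$z$ at an earlier index, and its path leads from $C$ to $(v,0)$.
\end{pf}

\section{Periods in the PFT's $\cX_k$\label{periods}}

Following \cite{MK}, let the \emph{sequential period}
$T_{seq}^{(\cX)}$ of a PFT $\cX$ be the least integer that is a period
of one of its sequences. Let the \emph{descriptive period}
$T_{desc}^{(\cX)}$ be the least $T$ with which $\cX$ can be described
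as a PFT. The family that separates these two quantities is defined as
follows.

Take $\Sigma=\F_2$, and let $\psi$ replace a word or a sequence by the
sums of its adjacent symbols: $(\psi\x)_i=x_i+x_{i+1}$. On words,
$\psi$ reduces the length by one. For $k\geq1$, put
$$
\cF_k^{(0)}=\{f\in\Sigma^k:\ \psi^{k-1}f=0\}.
$$
This is the set defined in \cite{MK} by the recursion
$\cF_1^{(0)}=\{0\}$, $\cF_k^{(0)}=\psi^{-1}(\cF_{k-1}^{(0)})$. The PFT
$\cX_k$ has $T=2$ and the list $(\cF_k^{(0)},\emptyset)$. Since
$\psi^{k-1}(x_i\ldots x_{i+k-1})=(\psi^{k-1}\x)_i$, it consists of all
shifts of the sequences $\x$ satisfying
\begin{equation}
(\psi^{k-1}\x)_i=1\quad\text{for every even } i.
\label{even}
\end{equation}

On the vector space $\F_2^\Z$, the map $\psi$ is the linear operator
$1+\sigma$. Squaring is additive on polynomials over $\F_2$, so
\begin{equation}
\psi^d=1+\sigma^d\quad\text{for } d=1,2,4,8,\ldots.
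\label{frob}
\end{equation}
Nothing more is needed for Theorem~IV.5 of \cite{MK}, which is the last
assertion below.

\begin{theorem}[Manada and Kashyap]
Let $k\geq1$, let $\x\in\cX_k$ have period $p$, and let $d$ be the
largest power of 2 dividing $p$. Then $d\geq k$. In particular, if
$j\geq0$ and $2^j+1\leq k\leq2^{j+1}$, then $2^{j+1}$ divides $p$.
\label{mult.thm}
\end{theorem}

\begin{pf}
Shift $\x$ so that (\ref{even}) holds, write $p=dm$ with $m$ odd, and
set
$$
\z=\sum_{t=0}^{m-1}\sigma^{2td}\,\x .
$$
By (\ref{even}), $(\psi^{k-1}\z)_0$ is a sum of $m$ ones, so
$\psi^{k-1}\z\neq0$.

The sequence $\sigma^{sd}\x$ depends only on $s\bmod m$, and $s=2t$
runs once through all residues modulo $m$. Hence $\sigma^d$ permutes
the terms of the sum, and (\ref{frob}) gives
$\psi^d\z=\z+\sigma^d\z=0$. Therefore $d>k-1$.
\end{pf}

The bound is attained by the sequences used in
\cite[Corollary~IV.9]{MK}, so the set of periods is known exactly.

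\begin{corollary}
For $k,p\geq1$, the PFT $\cX_k$ contains a sequence of period $p$ iff
$2^{\lceil\log_2k\rceil}$ divides $p$. Hence
$T_{seq}^{(\cX_k)}=2^{\lceil\log_2k\rceil}$.
\label{Tseq}
\end{corollary}

\begin{pf}
Necessity is Theorem~\ref{mult.thm}. For sufficiency, put
$d=2^{\lceil\log_2k\rceil}$ and $\w=(0^{d-1}1)^\infty$. Dividing the
identity $(1+t)^d=1+t^d$ in $\F_2[t]$ by $1+t$ shows that
$\psi^{d-1}=1+\sigma+\cdots+\sigma^{d-1}$. So
$\psi^{d-1}\w=1^\infty$. The sequence $\psi^{d-k}\w$ therefore
satisfies (\ref{even}), and it has every multiple of $d$ as a period.
\end{pf}

To complete the comparison of the two periods, we also give a direct
proof of \cite[Proposition~IV.4(c)]{MK}.

\begin{proposition}
For every $k\geq1$, the PFT $\cX_k$ is proper, and so
$T_{desc}^{(\cX_k)}=2$.
\label{proper}
\end{proposition}

\begin{pf}
Changing either end symbol of $f\in\Sigma^k$ changes $\psi^{k-1}f$.
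So, when extending a word of length at least $k-1$ by one symbol on
either side, we may choose whether the new subword of length $k$ lies
in $\cF_k^{(0)}$. Given an odd $N\geq k$, we can thus build a sequence
$\x$ in which words of $\cF_k^{(0)}$ start exactly at the indices 0 and
$N$. Then $\x\notin\cX_k$. A subword of $\x$ of length $N$ contains at
most one of these two occurrences. It extends to a sequence with no
further occurrence, and that sequence lies in $\cX_k$. Hence $\cX_k$
is not an SFT with forbidden words of length at most $N$, however large
$N$ is.
\end{pf}

Corollary~\ref{Tseq} and Proposition~\ref{proper} recover the
conclusion of \cite{MK} that proper PFT's of descriptive period 2 can
have arbitrarily large sequential period. We end by noting that the
proof of Theorem~\ref{mult.thm} works for any prime.

\begin{remark}
Let $q$ be prime and let $T$ be a power of $q$. Take $\Sigma=\F_q$,
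$(\psi\x)_i=x_{i+1}-x_i$ and
$\cF'=\{f\in\Sigma^k:\psi^{k-1}f\neq1\}$. Suppose that a sequence $\x$
in the PFT with period $T$ and list $(\cF',\emptyset,\ldots,\emptyset)$
has period $dm$, where $d$ is a power of $q$ and $q\nmid m$. After a
shift of $\x$, the sum $\z=\sum_{t=0}^{m-1}\sigma^{Ttd}\x$ satisfies
$(\psi^{k-1}\z)_0=m\neq0$ in $\F_q$. Since $\gcd(T,m)=1$, it also
satisfies $\psi^d\z=\sigma^d\z-\z=0$. So $d\geq k$ here as well.
\end{remark}

\end{document}
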